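\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumerate}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Lr}{\mathscr{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\af}{\alpha}
\newcommand{\Dt}{\Delta}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qm}{\operatorname{QM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Concave Matrix Inequalities without Small Relaxations]
{Concave Polynomial Matrix Inequalities without Small Semidefinite or Sparse Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}


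\begin{abstract}
An SOS-concave polynomial matrix inequality has an exact semidefinite relaxation. We show that concavity alone does not even give small approximate ones. For every sufficiently large $n$, we construct a concave matrix polynomial of degree six, nonlinear in $n$ variables and affine in the others, whose feasible set is compact and satisfies Slater's condition. Every semidefinite relaxation of this fixed set with accuracy $\eps$ has size $\Omega(\eps^{-cn})$ as $\eps\to0$, where $c>0$ is an absolute constant. Moment relaxations reach this accuracy with size $O(\eps^{-n/2})$. The same bounds hold for an example of degree four that is concave when the nonlinear variables lie in the unit ball. As a consequence, for every $\omega$ there is a concave polynomial matrix inequality that cannot be expressed, even with auxiliary variables, by linear matrix inequalities and finitely many convex constraints in at most $\omega$ variables each.
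\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a symmetric matrix polynomial in a vector $p$ of variables, and consider the problem
\begin{equation}\label{eq:pmo}
\left\{\begin{array}{cl}
\min\limits_{p} & \langle c,p\rangle\\
\mbox{s.t.} & G(p)\succeq 0 .
\end{array}\right.
\end{equation}
The constraint is a {\it concave} polynomial matrix inequality (PMI) if $\xi^TG(p)\xi$ is a concave function for every vector $\xi$. Then \eqref{eq:pmo} is a convex program. We ask how large a semidefinite program (SDP) must be in order to solve \eqref{eq:pmo} to a given accuracy for all $c$. The SDP may depend on $G$ in any way.

Our examples are truncated matrix epigraphs. Let $P$ be an $\ell$-by-$\ell$ symmetric matrix polynomial in $x\in\re^n$, let $\B$ be the closed unit ball of $\re^n$, and put $R\coloneqq 1+\max_{x\in\B}\|P(x)\|$. Define
\begin{equation}\label{eq:KP}
\begin{gathered}
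G(x,Z)\coloneqq\diag\big(1-\|x\|^2,\ Z-P(x),\ R I-Z\big),\\
K_P\coloneqq\{(x,Z)\in\re^n\times\mc{S}^\ell : G(x,Z)\succeq0\}.
\end{gathered}
\end{equation}
The set $K_P$ is compact and Slater's condition holds. The matrix $G$ is concave when $P$ is convex.

An {\it $\eps$-relaxation} of a compact convex set $K$ is a convex set $\widehat K\supseteq K$ whose points are all within distance $\eps$ of $K$. Replacing $K$ by $\widehat K$ changes the minimum of each linear objective of unit norm by at most $\eps$. A {\it lift of type $(N,m,\omega)$} is a description
\begin{equation}\label{eq:lift}
\widehat K=\pi(\mc{W}),\qquad
\mc{W}\coloneqq\{w\in\mc{L}: A(w)\succeq0,\ w_{\Dt_i}\in C_i,\ i=1,\ldots,m\}.
\end{equation}
Here $\mc{L}$ is an affine subspace of any finite dimension, $\pi$ is an affine map, and $A$ is an affine pencil of symmetric matrices of size $N\ge1$. Each $w_{\Dt_i}$ is a subvector with at most $\omega$ entries, and each $C_i$ is an arbitrary convex set. When $m=0$, we call \eqref{eq:lift} an {\it SDP lift of size $N$}. Denote by $N_K(\eps)$ the least size of an SDP lift of an $\eps$-relaxation of $K$.

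\begin{example}
For $P(x)=xx^T$, a Schur complement turns $Z\succeq P(x)$ into a linear matrix inequality (LMI), so $N_{K_P}(\eps)$ is bounded. For a general convex $P$, one can impose the tangent inequalities $Z\succeq P(u)+\nabla P(u)[x-u]$ at the points $u$ of a $\sqrt\eps$-net of $\B$. This takes about $\eps^{-n/2}$ LMIs. The question is whether auxiliary variables can always remove most of this cost.
\end{example}

The standard SDP relaxations of \eqref{eq:pmo} form the matrix Moment-SOS hierarchy \cite{HL06,SH06}. Its finite convergence under optimality conditions is proved in \cite{HuangNie}. Extending work of Helton and Nie \cite{HN10}, Nie \cite{Nie11} obtained exact SDP lifts under Slater's condition in two cases: when $G$ is SOS-concave, and when the set is compact and every $\xi^TG\xi$ with $\xi\ne0$ has a negative definite Hessian. Nie, Qu, Tang and Zhang \cite{NQTZ} studied sparse problems, in which each matrix constraint involves a small subset $\Dt_i$ of the variables. For convex problems, their sparse moment relaxation is exact at its lowest order if the data are SOS-convex \cite[Theorem~5.2]{NQTZ}. It is exact at some finite order under archimedean, nondegeneracy, strict complementarity and second order assumptions \cite[Theorem~5.1]{NQTZ}. These results raise two questions. What does convexity give without the extra assumptions? Can a convex PMI always be made sparse by adding variables, while keeping it convex?

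Scheiderer \cite{Sch18} showed that some convex semialgebraic sets have no exact SDP lift, and a hyperbolicity cone with this property is given in \cite{OAIhyp}. The absence of an exact lift need not matter in computation. The second order cone is not polyhedral and the exponential cone is not semialgebraic, yet they have linear and semidefinite approximations, respectively, of size at most logarithmic in $1/\eps$ \cite{BN01,FSP19}. Lower bounds for general SDPs were derived from SOS degree bounds by Lee, Raghavendra and Steurer \cite{LRS15}. Exponential bounds were obtained recently for matching \cite{OAI} and for constraint satisfaction \cite{KL26}; see also \cite{GHR26} for separable states. Those bounds concern families of growing dimension, and they do not treat concave PMIs.

\subsection*{Contribution}

We answer both questions by one construction. For each $n\ge10^6$, we give a matrix polynomial $P$ of degree six that is convex on all of $\re^n$, and an exponent $\theta\ge 10^{-6}n$, with the following properties. The constants $c,C>0$ depend on $P$ but not on $\eps$.

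\begin{itemize}
\item For all $0<\eps\le1$,
\[
\boxed{\ c\,\eps^{-\theta}\ \le\ N_{K_P}(\eps)\ \le\ C\,\eps^{-n/2}.\ }
\]
Moment relaxations give the upper bound for every convex $P$. So the worst case size is $\eps^{-\Theta(n)}$, where $n$ counts the variables in which $G$ is nonlinear. For this one convex problem, the size of every SDP relaxation is exponential in the number of correct digits.

\item If $\omega+1<\theta$, then $K_P$ has no lift of type $(N,m,\omega)$ for any $N$ and $m$. For $\eps$-relaxations, $N+m$ must grow at least like a power of $1/\eps$. Thus LMIs together with any fixed finite list of convex cones, such as exponential and power cones, cannot express all concave PMIs.

\item Both statements also hold for a matrix polynomial of degree four that is convex over $\B$.
\end{itemize}

The number $10^6$ is not optimized. The matrix size $\ell$ in our construction is exponential in $n$, and our bounds concern $\eps\to0$ with $P$ fixed. We make no claim about quartics that are convex on all of $\re^n$.

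The main new step is the construction of $P$. We start with a convex quartic form $F$ that is not a sum of squares. We then build one convex matrix polynomial whose scalarizations $\xi^TP\xi$ reproduce $F$ across a family of affine subspaces with varying directions. Averaging along these directions smooths any SDP certificate, and a sufficiently smooth certificate would make $F$ a sum of squares. The smoothing adapts the product averaging method of \cite{OAI}. The final contradiction combines a lemma of Grigoriev \cite{Gri01} with the local argument of \cite{Sch18}.

Section~\ref{sc:pre} collects the known results that we use. The matrix $P$ is constructed in Section~\ref{sc:con}. Section~\ref{sc:fac} bounds the size of factorizations, and Section~\ref{sc:main} deduces the results above.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[T]\coloneqq\{1,\ldots,T\}$. The space of symmetric $N$-by-$N$ matrices is $\mc{S}^N$, and $\mc{S}^N_+$ is its cone of positive semidefinite (psd) matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\langle U,V\rangle\coloneqq\tr(U^TV)$. For a matrix function $W$ on $\re^n$, put $\|W\|_2^2\coloneqq\int\|W(x)\|^2dx$. The derivative in $x$ along a vector $v$ is $\partial_v$. For $S\subseteq[T]$, put $z^S\coloneqq\prod_{i\in S}z_i$. The vector of all ones is $\mathbf 1$. The letters $c,C$ denote positive constants that can change from line to line. They never depend on the accuracy, or on the lift or factorization under consideration.

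\subsection{Convex matrix polynomials and convex forms}
A symmetric matrix polynomial $P$ is convex over $\B$ (resp., over $\re^n$) if and only if $\partial_v^2P(x)\succeq0$ for all $v$ and all $x\in\B$ (resp., $x\in\re^n$).

For a quartic form $f$, we write $f(v_1,v_2,v_3,v_4)$ for the symmetric multilinear form with $f(x,x,x,x)=f(x)$. Then $\partial_v^2f(x)=12f(v,v,x,x)$. Blekherman \cite{Ble09} proved that some convex forms are not sums of squares (SOS). Saunderson \cite{Sau23} gave such a quartic form in
\[
\nu\coloneqq272
\]
variables. The SOS cone is closed, so we may add a small multiple of $\|h\|^4$. This gives a quartic form $F$ on $\re^\nu$, fixed from now on, and a constant $c_F>0$ such that
\begin{equation}\label{eq:F}
F\mbox{ is not SOS},\qquad F(w,w,h,h)\ge c_F\|w\|^2\|h\|^2\quad\mbox{for all }w,h\in\re^\nu.
\end{equation}

\subsection{Lifts and factorizations}
The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT13}.

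\begin{lemma}\label{lm:dual}
Let $\widehat K\neq\emptyset$ be as in \eqref{eq:lift}, and let $\lambda$ be an affine function that is nonnegative on $\widehat K$. Then there are $U\in\mc{S}^N_+$, $u_0\ge0$ and affine functions $\lambda_i$ such that, for all $w\in\mc{W}$,
\[
\lambda(\pi(w))=\langle U,A(w)\rangle+u_0+\sum_{i=1}^m\lambda_i(w_{\Dt_i}),\qquad \lambda_i(w_{\Dt_i})\ge0 .
\]
\end{lemma}

\begin{proof}
Take $w^\circ$ in the relative interior of $\mc{W}$. Let $\mc{F}$ be the cone of psd matrices whose range lies in that of $A(w^\circ)$. Then $A(\mc{W})\subseteq\mc{F}$. Put $C_i'\coloneqq\{w_{\Dt_i}:w\in\mc{W}\}$. The set $\mc{W}$ is the preimage of $\mc{F}\times C_1'\times\cdots\times C_m'$ under the affine map
\[
w\in\mc{L}\ \mapsto\ (A(w),w_{\Dt_1},\ldots,w_{\Dt_m}),
\]
and $w^\circ$ is sent to the relative interior of this product. By convex duality \cite[Corollary~16.3.1]{Roc70}, $\lambda\circ\pi$ is the pullback of an affine function that is nonnegative on the product. After adjusting constants, that function is a sum of affine functions that are nonnegative on the separate factors. On $\mc{F}$, such a function equals $\langle U,\cdot\rangle+u_0$ with $U\succeq0$ and $u_0\ge0$.
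\end{proof}

\subsection{Sums of squares on the ball and on the cube}
For $y=(y_\af)_{\af\in\N^n,\,|\af|\le2k}$, let $\langle f,y\rangle$ and $P[y]$ be obtained from $f$ and $P$ by replacing each $x^\af$ with $y_\af$. As in \cite{NQTZ}, $M_k[y]$ is the moment matrix and $L^{(k)}_g[y]$ is the localizing matrix of $g$. The cone $\qm[g]_{2k}$ consists of the polynomials $\sigma_0+\sigma_1g$, where $\sigma_0,\sigma_1$ are SOS and both terms have degree at most $2k$. If $M_k[y]$ and $L_g^{(k)}[y]$ are psd, then $\langle\cdot,y\rangle$ is nonnegative on this cone.

\begin{theorem}[Slot \cite{Slot22}]\label{tm:slot}
For all $n,d$ there are constants $C,k_0$ with the following property. If $\deg f\le d$, $0\le f\le1$ on $\B$ and $k\ge k_0$, then $f+Ck^{-2}\in\qm[1-\|x\|^2]_{2k}$.
\end{theorem}

For an integer $r\ge1$, let $H(\tau)$ be the matrix polynomial indexed by the sets $S,S'\subseteq[2r]$ of cardinality at most $r$, with entries
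\[
H(\tau)_{S,S'}\coloneqq\prod_{0\le j<|S\cup S'|}\frac{\tau-j}{2r-j}.
\]
For $\tau\in\{0,\ldots,2r\}$, this entry is the average of $z^Sz^{S'}$ over the points $z\in\{0,1\}^{2r}$ with exactly $\tau$ ones.

\begin{theorem}[Grigoriev \cite{Gri01}]\label{tm:gri}
The matrix $H(\tau)$ is psd for all real $\tau$ with $|\tau-r|<1$.
\end{theorem}

This also follows from Blekherman's theorem \cite[Theorem~2.4]{LPWY}. That theorem writes $p^TH(\tau)p$ as a combination, with SOS coefficients, of the products $\prod_{0\le l<j}(\tau-l)(2r-l-\tau)$ for $0\le j\le r$.

\section{Construction of the convex matrix polynomial}\label{sc:con}

Fix an integer $r\ge2$, put $T\coloneqq2r\nu$, and let $n\ge\nu+4T$. Let $d_1,\ldots,d_T$ be a list of the coordinate vectors of $\re^\nu$ in which each occurs $2r$ times. Put $J\coloneqq\{-2,-1,1,2\}$. We split $x\in\re^n$ into a subvector $x_0\in\re^\nu$, scalars $x_{i,j}$ with $i\in[T]$ and $j\in J$, and remaining entries, which will appear only through $\|x\|$. For $h\in\re^\nu$, let $\iota(h)\in\re^n$ have $x_0=h$ and all other entries zero. Let $e_{i,j}$ be the coordinate vector of $x_{i,j}$. Define the curves
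\begin{equation}\label{eq:u}
u_i(\sigma)\coloneqq\iota(d_i)+\sum_{j\in J}\sigma^je_{i,j},\qquad i\in[T].
\end{equation}
For parameters $s=(s_1,\ldots,s_T)$ and $a\in\re^n$, we want a scalarization of $P$ that equals $F(h)$, up to scaling and an affine function, at the points
\begin{equation}\label{eq:flat}
x=a+\iota(h)+\sum_{i=1}^Ty_iu_i(s_i),\qquad h\in\re^\nu,\ y\in\re^T.
\end{equation}

We use three linear maps of $x$. The first, $Q_s(x)$, is the vector with entries
\[
s_i^{-j}x_{i,j}-s_i^{-l}x_{i,l},\qquad i\in[T],\ j,l\in J .
\]
The second is $h_s(x)\coloneqq x_0-\sum_is_i^{-1}x_{i,1}d_i$. The third depends on two parameter vectors $s,s'$ and on an exponent $\af\in\mc{A}\coloneqq\{0,1,2,3\}^T$. Put $\chi_i\coloneqq1$ if $\af_i\le1$, and $\chi_i\coloneqq-1$ otherwise. Define
\[
b^\af_{s,s'}(x)\coloneqq x_0-\sum_{i=1}^T\Big[\big(s_i^{\chi_i}+(s_i')^{\chi_i}\big)x_{i,-\chi_i}-(s_is_i')^{\chi_i}x_{i,-2\chi_i}\Big]d_i .
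\]
This is symmetric in $s$ and $s'$. Expanding shows that
\begin{equation}\label{eq:b}
\begin{split}
b^\af_{s,s'}(x)=h_s(x)&+\sum_i\big[s_i^{-1}x_{i,1}-s_i^{\chi_i}x_{i,-\chi_i}\big]d_i\\
&-\sum_i(s_i'/s_i)^{\chi_i}\big[s_i^{\chi_i}x_{i,-\chi_i}-s_i^{2\chi_i}x_{i,-2\chi_i}\big]d_i .
\end{split}
\end{equation}
Every bracket in \eqref{eq:b} is an entry of $Q_s(x)$. In particular, at the points \eqref{eq:flat},
\begin{equation}\label{eq:onflat}
Q_s(x-a)=0,\qquad b^\af_{s,s'}(x-a)=h_s(x-a)=h .
\end{equation}
The signs $\chi_i$ are chosen so that
\begin{equation}\label{eq:inward}
\af+\beta\in\mc{A}\quad\mbox{for all }\beta\in\mc{A}_\af\coloneqq\prod_{i=1}^T\{0,\chi_i,2\chi_i\}.
\end{equation}

Let $\mc{R}$ be the ring of real polynomials in $s_1^{\pm1},\ldots,s_T^{\pm1}$ and $a$. Write $f_\af\coloneqq F\circ b^\af_{s,s'}$, which is a quartic form in $x$. For a finite set $\Psi$ of monomials of $\mc{R}$, define
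\begin{align*}
\Phi&\coloneqq\sum_{\af\in\mc{A}}s^\af(s')^\af\big[f_\af(x)-2f_\af(x,x,x,a+a')+6f_\af(x,x,a,a')\big],\\
\Pi&\coloneqq(8+\|x\|^2)\sum_{\psi\in\Psi}\psi(s,a)\,\psi(s',a')\,Q_s(x-a)^TQ_{s'}(x-a').
\end{align*}
Both are unchanged when $(s,a)$ and $(s',a')$ are exchanged. Let $\zeta(s,a)$ be the vector of the distinct monomials in $(s,a)$ that occur in them, and let $\ell$ be its length. For $\Lambda>0$, there is a unique symmetric matrix polynomial $P_0$, of degree at most four, with
\begin{equation}\label{eq:P}
\boxed{\ \zeta(s,a)^TP_0(x)\,\zeta(s',a')=\Phi+\Lambda\Pi .\ }
\end{equation}
For $\mu\ge0$, put $P_\mu(x)\coloneqq P_0(x)+\mu\|x\|^6I$.

\begin{theorem}\label{tm:convex}
There are $\Psi$ and $\Lambda>0$ such that:
\begin{enumerate}[(i)]
\item $P_\mu$ is convex over $\B$ for every $\mu\ge0$;
\item $P_\mu$ is convex over $\re^n$ for all sufficiently large $\mu$.
\end{enumerate}
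\end{theorem}

\begin{proof}
(i) It suffices to treat $\mu=0$. Let $(x,v)$ range over the pairs with $\|x\|\le1$ and $\|v\|=1$. We consider elements of $\mc{R}$ that depend on $(x,v)$, not necessarily continuously. Call such an element {\it bounded} if it stays in a bounded subset of a finite dimensional subspace of $\mc{R}$. Write $g\equiv\tilde g$ if
\begin{equation}\label{eq:cong}
g-\tilde g=p^TQ_s(v)+q^TQ_s(x-a)
\end{equation}
for vectors $p,q$ of bounded elements. These congruences can be added, and can be multiplied by bounded elements. They apply entrywise to vectors and tensors.

\smallskip
{\it Step 1: there is a bounded real vector $w=w(v)\in\re^\nu$ with $h_s(v)\equiv w$.}
Fix $i$, and abbreviate $\sigma\coloneqq s_i$, $v_j\coloneqq v_{i,j}$ and $g\coloneqq\sigma^{-1}v_1$. It suffices to show that $g$ is congruent to a bounded real number. By the definition of $Q_s$, we have $v_j\equiv\sigma^jg$ for all $j\in J$.

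If $v_1=tv_2$ with $|t|\le2$, then
\[
g=t\sigma^{-1}v_2\equiv t\sigma g\equiv tv_1 .
\]
If $v_{-1}=tv_{-2}$ with $|t|\le2$, then
\[
g\equiv\sigma v_{-1}=t\sigma v_{-2}\equiv t\sigma^{-1}g\equiv tv_{-1}.
\]
Otherwise $v_2=tv_1$ and $v_{-2}=t'v_{-1}$ with $|t|,|t'|<1/2$. These equations give $g\equiv t\sigma^{-1}g$ and $\sigma^{-1}g\equiv t'g$. Hence $(1-tt')g\equiv0$, and $g\equiv0$ because $1-tt'\ge3/4$.

\smallskip
{\it Step 2: a lower bound for the Hessian of $\Phi$.}
Put $\bar h\coloneqq h_s(x-a)\in\mc{R}^\nu$. By \eqref{eq:b} and Step~1, both $b^\af_{s,s'}(v)-w$ and $b^\af_{s,s'}(x-a)-\bar h$ have the form $g_0+\sum_i(s_i')^{\chi_i}g_i$, where $g_i\in\mc{R}^\nu$ and $g_i\equiv0$ for all $i\ge0$. Therefore
\begin{equation}\label{eq:X}
X_\af\coloneqq b^\af_{s,s'}(v)\otimes b^\af_{s,s'}(x-a)
=w\otimes\bar h+\sum_{\beta\in\mc{A}_\af}(s')^\beta E_{\af,\beta},\qquad E_{\af,\beta}\equiv0 .
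\end{equation}
The tensors $E_{\af,\beta}$ have entries in $\mc{R}$, so they do not involve $(s',a')$.

Let $X_\af'$ be obtained from $X_\af$ by exchanging $(s,a)$ and $(s',a')$. Let $\widehat F$ be the symmetric bilinear form with $\widehat F(p\otimes q,p'\otimes q')=F(p,q,p',q')$. Differentiating $\Phi$ twice gives
\begin{equation}\label{eq:hess}
\tfrac1{12}\partial_v^2\Phi=\sum_\af s^\af(s')^\af f_\af(v,v,x-a,x-a')
=\sum_\af s^\af(s')^\af\widehat F(X_\af,X'_\af).
\end{equation}

Given $\xi\in\re^\ell$, choose a linear functional $\Lr$ on $\mc{R}$ with $\Lr(\zeta)=\xi$. Let $\Lr\otimes\Lr$ act by $\Lr$ on each of the two groups of parameters. Then
\[
\xi^TP_0(x)\xi=(\Lr\otimes\Lr)(\Phi+\Lambda\Pi).
\]
For $\af\in\mc{A}$, put $\eta_\af\coloneqq\Lr(s^\af\bar h)\in\re^\nu$. By \eqref{eq:inward}, \eqref{eq:X} and \eqref{eq:hess},
\begin{equation}\label{eq:three}
\begin{split}
\tfrac1{12}(\Lr\otimes\Lr)\partial_v^2\Phi
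={}&\sum_\af F(w,w,\eta_\af,\eta_\af)
+2\sum_{\af,\beta}\widehat F\big(\Lr(s^\af E_{\af,\beta}),\,w\otimes\eta_{\af+\beta}\big)\\
&+\sum_{\af,\beta,\beta'}\widehat F\big(\Lr(s^{\af+\beta'}E_{\af,\beta}),\,\Lr(s^{\af+\beta}E_{\af,\beta'})\big),
\end{split}
\end{equation}
where $\beta,\beta'\in\mc{A}_\af$. Because of \eqref{eq:inward}, every vector $\eta_{\af+\beta}$ in the second sum also occurs in the first.

Each of the finitely many tensors $s^{\af'}E_{\af,\beta}$, with $\af'\in\mc{A}$, is congruent to zero. Choose $\Psi$ to contain all monomials of the multipliers $p,q$ in their representations \eqref{eq:cong}. This choice depends on neither $(x,v)$ nor $\Lr$. Define the real vectors
\[
Y\coloneqq\big(\Lr(\psi\,Q_s(x-a))\big)_{\psi\in\Psi},\qquad
\dot Y\coloneqq\big(\Lr(\psi\,Q_s(v))\big)_{\psi\in\Psi},
\]
and the nonnegative numbers $\varrho,\varsigma$ given by
\[
\varrho^2\coloneqq\|Y\|^2+\|\dot Y\|^2,\qquad
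\varsigma^2\coloneqq\|w\|^2\sum_{\af\in\mc{A}}\|\eta_\af\|^2 .
\]
Then $\|\Lr(s^{\af'}E_{\af,\beta})\|\le C\varrho$. From \eqref{eq:F} and \eqref{eq:three},
\begin{equation}\label{eq:lowerPhi}
(\Lr\otimes\Lr)\partial_v^2\Phi\ \ge\ 12c_F\varsigma^2-C\varsigma\varrho-C\varrho^2\ \ge\ -C_1\varrho^2,
\end{equation}
where $C_1>0$ is independent of $x$, $v$ and $\Lr$.

\smallskip
{\it Step 3: the Hessian of $\Pi$.}
We have $(\Lr\otimes\Lr)\Pi=(8+\|x\|^2)\|Y\|^2$. The vector $Y$ is affine in $x$, with $\partial_vY=\dot Y$. Hence
\begin{align*}
(\Lr\otimes\Lr)\partial_v^2\Pi
&=2\|Y\|^2+8(x^Tv)\,Y^T\dot Y+2(8+\|x\|^2)\|\dot Y\|^2\\
&\ge\|Y\|^2+(16-14\|x\|^2)\|\dot Y\|^2\ \ge\ \varrho^2 .
\end{align*}
With $\Lambda\coloneqq C_1$, this and \eqref{eq:lowerPhi} give $\xi^T\partial_v^2P_0(x)\xi\ge0$.

\smallskip
(ii) Let $\|x\|\ge1$ and $\|v\|=1$. Since $\deg P_0\le4$, we have $\partial_v^2P_0(x)\succeq-C\|x\|^2I$. Also $\partial_v^2\|x\|^6\ge6\|x\|^4$. So $\partial_v^2P_\mu(x)\succeq0$ when $6\mu\ge C$. The points of $\B$ are covered by (i).
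\end{proof}

Fix $\Psi$ and $\Lambda$ as in Theorem~\ref{tm:convex}, and put $\Omega\coloneqq[1,2]^T\times\B$. We now give the linear inequalities that will be hard to certify.

\begin{theorem}\label{tm:slack}
Let $\mu\ge0$. There are affine functions $\lambda_{s,a}(x,Z)$, whose coefficients are continuous in $(s,a)\in\Omega$, such that:
\begin{enumerate}[(i)]
\item $\lambda_{s,a}(x,Z)\ge0$ whenever $Z\succeq P_\mu(x)$;
\item the function $D(s,a;x)\coloneqq\lambda_{s,a}(x,P_\mu(x))$ satisfies
\begin{equation}\label{eq:D}
|D(s,a;x)-F(h)|\le C\|x\|^6\quad\mbox{for all $(s,a)\in\Omega$ and all $x$ as in \eqref{eq:flat}.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $s'=s$ in $f_\af$. Write $\zeta=\zeta(s,a)$ and $\Xi\coloneqq\sum_\af s^{2\af}\ge1$. Define
\[
\lambda_{s,a}(x,Z)\coloneqq\frac1\Xi\Big(\zeta^TZ\zeta-\sum_\af s^{2\af}\big[4f_\af(x,a,a,a)-f_\af(a)\big]\Big).
\]
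By \eqref{eq:P} and the binomial expansion of $f_\af(x-a)$,
\[
\Xi\,D=\sum_\af s^{2\af}f_\af(x-a)+\Lambda(8+\|x\|^2)\|Q_s(x-a)\|^2\sum_{\psi\in\Psi}\psi^2+\mu\|x\|^6\|\zeta\|^2 .
\]
All terms are nonnegative, and $\lambda_{s,a}$ is monotone in $Z$. This proves (i). At the points \eqref{eq:flat}, equation \eqref{eq:onflat} shows that the first sum is $\Xi F(h)$ and the second term is zero. This proves (ii).
\end{proof}

\section{Lower bounds for psd factorizations}\label{sc:fac}

We keep the notation of Section~\ref{sc:con}. The goal of this section is Theorem~\ref{tm:fac}, which bounds the size of approximate psd factorizations of $D$. It rests on a degree bound for the function
\[
g(z)\coloneqq F\Big(\sum_{i=1}^Tz_id_i-r\mathbf 1\Big),\qquad z\in\{0,1\}^T .
\]

\begin{lemma}\label{lm:degree}
There is $\gamma>0$ such that every vector $p$ of polynomials of degree at most $r$, of any length, satisfies
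\[
\max_{z\in\{0,1\}^T}\big|\,\|p(z)\|-\sqrt{g(z)}\,\big|\ge\gamma .
\]
\end{lemma}

\begin{proof}
We may take $p$ multilinear. Its coefficient vectors are then fixed linear combinations of its values on the cube. If the lemma fails, the Gram matrices of these coefficients have a convergent subsequence along which the error tends to zero. So $g=\sum_lp_l^2$ on the cube, for multilinear polynomials $p_l$ of degree at most $r$.

Group the variables $z_i$ into $\nu$ blocks of size $2r$, according to the value of $d_i$. View each $p_l$ as a coefficient vector indexed by $\nu$-tuples of subsets of $[2r]$ of cardinality at most $r$. Average over the points with $\tau_j$ ones in the $j$th block. This gives
\[
F(\tau-r\mathbf 1)=\sum_lp_l^T\big(H(\tau_1)\otimes\cdots\otimes H(\tau_\nu)\big)p_l,\qquad\tau\in\{0,\ldots,2r\}^\nu .
\]
Both sides have degree at most $2r$ in each $\tau_j$, so the identity holds on $\re^\nu$.

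By Rellich's theorem \cite[Chapter~II, \S6]{Kato}, the univariate symmetric matrix $H$ has analytic eigenvalues and an analytic orthonormal eigenbasis near $r$. The eigenvalues are nonnegative there by Theorem~\ref{tm:gri}, so they are squares of analytic functions. Thus $H=B^TB$ near $r$, with $B$ analytic. It follows that $F(h)=\|q(h)\|^2$ near $h=0$, for an analytic vector function $q$. The lowest nonzero homogeneous part $q_*$ of $q$ then satisfies $F=\|q_*\|^2$. This contradicts \eqref{eq:F}.
\end{proof}

For $\rho>0$, $0<\delta\le1$, $z\in\{0,1\}$ and a matrix function $W$ on $\re^n$, define the average
\[
(\mc{E}^z_{i,\sigma}W)(x)\coloneqq\int_0^1W\big(x+\rho y\,u_i(\sigma)+\rho\delta z\,\iota(d_i)\big)\,dy .
\]
All matrix functions in the next two lemmas are bounded, Borel and compactly supported.

\begin{lemma}\label{lm:average}
For each $i\in[T]$ and each $W$, there is $\sigma\in[1,2]$ with
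\[
\|\mc{E}^1_{i,\sigma}W-\mc{E}^0_{i,\sigma}W\|_2\le C\delta^{1/8}\|W\|_2 .
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
By scaling, assume $\rho=1$. For a frequency $\eta\in\re^n$, put $\eta_0\coloneqq\eta^T\iota(d_i)$ and $\phi(\sigma)\coloneqq\eta^Tu_i(\sigma)$. The operator $\mc{E}^1_{i,\sigma}-\mc{E}^0_{i,\sigma}$ is a Fourier multiplier. The squared modulus of its symbol is at most
\[
\min\{4,\delta^2\eta_0^2\}\cdot\min\{1,4\phi(\sigma)^{-2}\}.
\]
The first factor is at most $4(\delta|\eta_0|)^{1/4}$, so assume $\eta_0\neq0$.

By \eqref{eq:u}, $\sigma^2\phi(\sigma)$ is a polynomial of degree at most four, and $\eta_0$ is its coefficient of $\sigma^2$. Suppose that $\{\sigma\in[1,2]:|\phi(\sigma)|\le t\}$ has measure $\beta>0$. This set contains five points at mutual distances at least $\beta/10$. Lagrange interpolation at them gives $|\eta_0|\le Ct\beta^{-4}$, that is, $\beta\le C(t/|\eta_0|)^{1/4}$. Summing over dyadic values of $t$, we get
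\[
\int_1^2\min\{1,4\phi(\sigma)^{-2}\}\,d\sigma\le C\sum_{j\ge0}4^{-j}\big(2^j/|\eta_0|\big)^{1/4}\le C|\eta_0|^{-1/4}.
\]
Plancherel's theorem, applied to each entry of $W$, now gives
\[
\int_1^2\|\mc{E}^1_{i,\sigma}W-\mc{E}^0_{i,\sigma}W\|_2^2\,d\sigma\le C\delta^{1/4}\|W\|_2^2 .
\]
Some $\sigma$ does at least as well as the average.
\end{proof}

We will apply these averages one at a time, while controlling the Frobenius norm of a weighted Gram matrix. This scheme is due to \cite{OAI}, where it is used on finite product spaces together with an orthogonal splitting lemma. In place of that lemma we use a case of the Birman--Koplienko--Solomyak inequality \cite{BKS}:
\begin{equation}\label{eq:bks}
\|(B_1-B_0)^2\|\le\|B_1^2-B_0^2\|\quad\mbox{for all }B_0,B_1\succeq0 .
\end{equation}
To verify it, let $\xi$ be a unit eigenvector of $B_1-B_0$ with eigenvalue $t$. Then $|\xi^T(B_1^2-B_0^2)\xi|=|t|\,\xi^T(B_1+B_0)\xi\ge t^2$. Square this and sum over an orthonormal eigenbasis.

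\begin{lemma}\label{lm:step}
Put $\kappa\coloneqq\delta^{1/16}$. For each $i\in[T]$ and each $W:\re^n\to\mc{S}^L_+$, there are $\sigma\in[1,2]$ and $W':\re^n\to\mc{S}_+^{2L}$ such that $\|W'\|_2\le C\|W\|_2$ and
\[
\begin{bmatrix}I\\ \kappa zI\end{bmatrix}^TW'(x)\begin{bmatrix}I\\ \kappa zI\end{bmatrix}=(\mc{E}^z_{i,\sigma}W)(x)
\quad\mbox{for all }x\in\re^n,\ z\in\{0,1\}.
\]
The constant $C$ is absolute; in particular, it does not depend on $L$.
\end{lemma}

\begin{proof}
Take $\sigma$ from Lemma~\ref{lm:average}. Let $B_z(x)$ be the psd square root of $(\mc{E}^z_{i,\sigma}W)(x)$. Put
\[
B\coloneqq\begin{bmatrix}B_0&\kappa^{-1}(B_1-B_0)\end{bmatrix},\qquad W'\coloneqq B^TB .
\]
The identity holds because $B_0+z(B_1-B_0)=B_z$. By \eqref{eq:bks}, at each point,
\[
\|W'\|=\|BB^T\|=\|B_0^2+\kappa^{-2}(B_1-B_0)^2\|\le\|B_0^2\|+\delta^{-1/8}\|B_1^2-B_0^2\| .
\]
Now use $\|\mc{E}^0_{i,\sigma}W\|_2\le\|W\|_2$ and Lemma~\ref{lm:average}.
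\end{proof}

\begin{theorem}\label{tm:fac}
Let $r\ge128$ and $\theta\coloneqq(r-127)/144$, and let $D$ be as in Theorem~\ref{tm:slack}. There is $c>0$ with the following property. Suppose $\eps>0$, $N\ge1$, and $U:\Omega\to\mc{S}^N_+$, $V:\B\to\mc{S}^N_+$ are arbitrary maps with
\[
|D(s,a;x)-\langle U(s,a),V(x)\rangle|\le\eps\quad\mbox{on }\Omega\times\B .
\]
Then $N\ge c\,\eps^{-\theta}$.
\end{theorem}

\begin{proof}
Since $N\ge1$, we may assume that $\eps$ is small.

\smallskip
{\it Step 1: normalization.}
The function $D$ is uniformly continuous on $\Omega\times\B$. After replacing the error bound by $2\eps$, we may therefore assume that $V$ is constant on the cells of a finite Borel partition of $\B$.

Next we rescale the factors, in the spirit of \cite{BDP15}. Compress them to the span of the ranges of the matrices $V(x)$, which does not increase $N$. Let $\bar V\succ0$ maximize the determinant over the convex hull of the values of $V$. Replace $V$ by $\bar V^{-1/2}V\bar V^{-1/2}$ and $U$ by $\bar V^{1/2}U\bar V^{1/2}$. Now the identity matrix is the maximizer, and first order optimality gives $\tr(V(x)-I)\le0$. Also, $\tr U(s,a)$ is a convex combination of the numbers $\langle U(s,a),V(x)\rangle$. Hence
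\[
\|V(x)\|\le N,\qquad\|U(s,a)\|\le C .
\]

\smallskip
{\it Step 2: averaging.}
Put $\delta\coloneqq\eps^{1/18}$, $\rho\coloneqq\delta^3$ and $\kappa\coloneqq\delta^{1/16}$. There is a constant $C_0$ such that the points
\begin{equation}\label{eq:sample}
x(a,s,y,z)\coloneqq a+\rho\sum_iy_iu_i(s_i)+\rho\delta\sum_iz_i\,\iota(d_i)
\end{equation}
have norm at most $C_0\rho$ whenever $\|a\|\le\rho$, $s\in[1,2]^T$, $y\in[0,1]^T$ and $z\in\{0,1\}^T$. For small $\eps$, we have $C_0\rho\le1$. Let $W_0$ equal $V$ on $C_0\rho\B$ and zero elsewhere. Then $\|W_0\|_2\le CN\rho^{n/2}$.

For $i=1,\ldots,T$ in turn, apply Lemma~\ref{lm:step} to $W_{i-1}$, and call the outputs $s_i$ and $W_i$. The averages commute with multiplication by constant matrices. So $W_T$ is a psd matrix function, with $N$-by-$N$ blocks indexed by $S,S'\subseteq[T]$, such that
\begin{equation}\label{eq:gram}
\sum_{S,S'}\kappa^{|S|+|S'|}z^Sz^{S'}W_T(a)_{S,S'}=\int_{[0,1]^T}V\big(x(a,s,y,z)\big)\,dy
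\end{equation}
for all $\|a\|\le\rho$ and $z\in\{0,1\}^T$. Moreover $\|W_T\|_2\le CN\rho^{n/2}$. We can thus fix a point $a$ with $\|a\|\le\rho$ and $\|W_T(a)\|\le CN$.

\smallskip
{\it Step 3: truncation.}
Put $a^*\coloneqq a+\rho\delta r\,\iota(\mathbf 1)$, which lies in $\B$ for small $\eps$. The matrix with entries $\langle U(s,a^*),W_T(a)_{S,S'}\rangle$ is psd. So it is the Gram matrix of vectors $q_S$, and $\|q_S\|^2\le CN$.

The point \eqref{eq:sample} has the form \eqref{eq:flat}, with base point $a^*$ and
\[
h=\rho\delta\Big(\sum_iz_id_i-r\mathbf 1\Big).
\]
For this $h$, we have $F(h)=\delta^{16}g(z)$. Pair \eqref{eq:gram} with $U(s,a^*)$ and use \eqref{eq:D}. This gives
\[
\bigg|\,\Big\|\sum_S\kappa^{|S|}z^Sq_S\Big\|^2-\delta^{16}g(z)\bigg|\le2\eps+C\rho^6\le C\delta^{18}.
\]
Let $p(z)\coloneqq\delta^{-8}\sum_{|S|\le r}\kappa^{|S|}z^Sq_S$. For all $z\in\{0,1\}^T$, it follows that
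\[
\big|\,\|p(z)\|-\sqrt{g(z)}\,\big|\le C\delta+C\delta^{-8}\kappa^{r+1}\sqrt N .
\]
For small $\eps$, the first term is below $\gamma/2$. Lemma~\ref{lm:degree} then forces
\[
N\ge c\,\delta^{16}\kappa^{-2(r+1)}=c\,\delta^{-(r-127)/8}=c\,\eps^{-\theta}.\qedhere
\]
\end{proof}

\section{Sizes of semidefinite and sparse relaxations}\label{sc:main}

For $n\ge10^6$, we use the construction of Section~\ref{sc:con} with
\begin{equation}\label{eq:theta}
r\coloneqq\Big\lfloor\frac{n-272}{2176}\Big\rfloor,\qquad
\theta\coloneqq\frac{r-127}{144}\ \ge\ \frac{n-278800}{313344}\ \ge\ 10^{-6}n .
\end{equation}
Then $n\ge\nu+4T$ and $r\ge128$. By Theorem~\ref{tm:convex}, $P_0$ is a quartic that is convex over $\B$. For large $\mu$, $P_\mu$ is a sextic that is convex over $\re^n$. Our main theorem covers both.

\begin{theorem}\label{tm:main}
Let $n\ge10^6$, let $\theta$ be as in \eqref{eq:theta}, and let $P=P_\mu$ for a fixed $\mu\ge0$.
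\begin{enumerate}[(i)]
\item There is $c>0$ such that $N_{K_P}(\eps)\ge c\,\eps^{-\theta}$ for all $0<\eps\le1$.
\item For each $\omega$ with $\omega+1<\theta$, there is $c>0$ with the following property. If $0<\eps\le1$ and an $\eps$-relaxation of $K_P$ has a lift of type $(N,m,\omega)$, then
\[
N+m\ge c\,\eps^{-(\theta-\omega-1)/(\omega+2)} .
\]
In particular, $K_P$ itself has no lift of type $(N,m,\omega)$ for any $N$ and $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\widehat K$ be an $\eps$-relaxation of $K_P$ with a lift \eqref{eq:lift}. The functions $\lambda_{s,a}$ of Theorem~\ref{tm:slack} are nonnegative on $K_P$ and have a common Lipschitz constant $C_2$. So $\lambda_{s,a}+C_2\eps\ge0$ on $\widehat K$. For each $x\in\B$, choose $w(x)\in\mc{W}$ with $\pi(w(x))=(x,P(x))$. Put $V(x)\coloneqq\diag(A(w(x)),1)$. By Lemma~\ref{lm:dual},
\begin{equation}\label{eq:split}
D(s,a;x)+C_2\eps=\langle U(s,a),V(x)\rangle+\sum_{i=1}^mD_i(s,a;x)\quad\mbox{on }\Omega\times\B .
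\end{equation}
Here $U(s,a)\in\mc{S}_+^{N+1}$. Each $D_i$ is nonnegative and, for fixed $(s,a)$, is an affine function of $w(x)_{\Dt_i}$.

(i) When $m=0$, Theorem~\ref{tm:fac} gives $N+1\ge c(C_2\eps)^{-\theta}$. Since $N+1\le2N$, the claim follows.

(ii) All terms on the right of \eqref{eq:split} are nonnegative, so $0\le D_i\le C$. For fixed $i$, the functions $D_i(\cdot\,;x)$ on $\Omega$ span a space of dimension at most $\omega+1$. Give this space the supremum norm. By comparing volumes, a maximal $(\eps/m)$-separated family of these functions has at most $(1+2Cm/\eps)^{\omega+1}$ members.

Replace each $D_i(\cdot\,;x)$ by a member within distance $\eps/m$. The result is a pairing of two nonnegative diagonal matrices. One lists the values of all members at $(s,a)$, and the other selects the member assigned to $x$. Append these diagonal blocks to $U$ and $V$, for every $i$. We obtain a psd factorization that is within $(C_2+1)\eps$ of $D$. By Theorem~\ref{tm:fac},
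\[
c\,\eps^{-\theta}\le N+1+m(1+2Cm/\eps)^{\omega+1}\le C(N+m)^{\omega+2}\eps^{-\omega-1}.
\]
This is the stated bound. A lift of $K_P$ itself would satisfy it for every $\eps$, which is impossible.
\end{proof}

For the upper bound we use the moment relaxation of \eqref{eq:KP} in which only the nonlinear variables are lifted. Let $\widehat K_k$ be the set of pairs $(u,Z)$ for which some $y=(y_\af)_{|\af|\le2k}$ satisfies
\begin{equation}\label{eq:mom}
\left\{\begin{array}{l}
y_0=1,\quad u=(y_{e_1},\ldots,y_{e_n}),\quad P[y]\preceq Z\preceq RI,\\[2pt]
M_k[y]\succeq0,\quad L^{(k)}_{1-\|x\|^2}[y]\succeq0 .
\end{array}\right.
\end{equation}
Its accuracy follows from Theorem~\ref{tm:slot} by an approximate form of Jensen's inequality.

\begin{theorem}\label{tm:upper}
Let $P$ be any symmetric matrix polynomial that is convex over $\B$. For all large $k$, the set $\widehat K_k$ is a $Ck^{-2}$-relaxation of $K_P$. Consequently, $N_{K_P}(\eps)\le C\eps^{-n/2}$ for $0<\eps\le1$.
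\end{theorem}

\begin{proof}
Moment vectors of points show that $K_P\subseteq\widehat K_k$. Let $(u,Z,y)$ satisfy \eqref{eq:mom}. Then $\|u\|^2\le\langle\|x\|^2,y\rangle\le1$. For a unit vector $\xi$, the polynomial
\[
f(x)\coloneqq\xi^T\big(P(x)-P(u)-\nabla P(u)[x-u]\big)\xi
\]
takes values in $[0,C]$ on $\B$. By Theorem~\ref{tm:slot}, there is $t=Ck^{-2}$, independent of $u$ and $\xi$, with
\[
\xi^T(P[y]-P(u))\xi=\langle f,y\rangle\ge-t .
\]
So $P(u)-tI\preceq Z\preceq RI$. Since $RI-P(u)\succeq I$, the matrix $Z'\coloneqq(Z+tRI)/(1+t)$ satisfies $P(u)\preceq Z'\preceq RI$. Thus $(u,Z')\in K_P$ and $\|Z'-Z\|\le Ct$. The LMIs in \eqref{eq:mom} have total size $O(k^n)$, and we take $k$ of order $\eps^{-1/2}$.
\end{proof}

Theorem~\ref{tm:main} also limits the exact lifts that exist under a Hessian assumption. Let $P=P_\mu$ be convex over $\re^n$, let $G$ be as in \eqref{eq:KP}, and put
\[
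K^{(\eta)}\coloneqq\big\{(x,Z):G(x,Z)-\eta(\|x\|^2+\|Z\|^2)I\succeq0\big\}.
\]
For small $\eta>0$, this set is compact and satisfies Slater's condition, and its matrix is strictly concave in the sense of \cite{Nie11}. So it has an exact SDP lift by \cite[Corollary~3.3]{Nie11}.

\begin{corollary}\label{cr:strict}
Let $n\ge10^6$ and let $\theta$ be as in \eqref{eq:theta}. For all small $\eta>0$, every SDP lift of $K^{(\eta)}$ has size at least $c\,\eta^{-\theta}$.
\end{corollary}

\begin{proof}
Choose $p^\circ$ with $G(p^\circ)\succ0$. For $p\in K_P$ and $0\le t\le1$, concavity gives $G((1-t)p+tp^\circ)\succeq tG(p^\circ)$. Since $K_P$ is bounded, a suitable $t=C\eta$ satisfies
\[
(1-t)K_P+tp^\circ\subseteq K^{(\eta)}\subseteq K_P .
\]
Hence the affine image $(K^{(\eta)}-tp^\circ)/(1-t)$ is a $C\eta$-relaxation of $K_P$. Apply Theorem~\ref{tm:main}(i).
\end{proof}

\begin{remark}
Most entries of $Z$ can be removed. Restrict $Z$ to the span of $I$ and the coefficient matrices of $P_0$. The resulting slice of $K_P$ still satisfies Slater's condition and contains all points $(x,P(x))$ with $x\in\B$. The proof of Theorem~\ref{tm:main} therefore applies to it without change. The slice has $q=O(n^4)$ variables in total. So the exponent $\theta$ is at least an absolute constant times $q^{1/4}$, even when the affine variables are counted.
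\end{remark}

\section{Conclusions}

SOS-convexity gives one exact SDP \cite{Nie11,NQTZ}, whereas convexity alone guarantees only relaxations whose size is a power of $1/\eps$. By Theorems~\ref{tm:main} and~\ref{tm:upper}, for large $n$ the worst case size for the truncated epigraph of a convex matrix polynomial in $n$ variables is $\eps^{-\Theta(n)}$. This occurs in degree six, and in degree four if convexity is required only over the ball. Moment relaxations achieve the worst case exponent up to an absolute factor. Sparse convex problems are also a proper subclass: no bound on the number of variables per constraint suffices to express all concave PMIs, even with auxiliary variables and dense LMIs.

We have not determined the best constant in the exponent, or the best exponent in terms of the total number of variables. We also do not know whether the matrix size $\ell$ can be made polynomial in $n$.

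\begin{thebibliography}{99}

\bibitem{BN01}
A.~Ben-Tal and A.~Nemirovski, On polyhedral approximations of the second-order cone, {\it Math. Oper. Res.} 26 (2001), 193--205.

\bibitem{BKS}
M.~Sh. Birman, L.~S. Koplienko and M.~Z. Solomyak, Estimates for the spectrum of the difference between fractional powers of two self-adjoint operators, {\it Soviet Math. (Iz. VUZ)} 19 (1975), no.~3, 1--6.

\bibitem{Ble09}
G.~Blekherman, Convex forms that are not sums of squares, arXiv:0910.0656, 2009.

\bibitem{BDP15}
J.~Bri\"et, D.~Dadush and S.~Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, {\it Math. Program.} 153 (2015), 179--199.

\bibitem{FSP19}
H.~Fawzi, J.~Saunderson and P.~A. Parrilo, Semidefinite approximations of the matrix logarithm, {\it Found. Comput. Math.} 19 (2019), 259--296.

\bibitem{GHR26}
S.~Gharibian, C.~Hecht and D.~Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers, arXiv:2609.09033, 2026.

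\bibitem{GPT13}
J.~Gouveia, P.~A. Parrilo and R.~R. Thomas, Lifts of convex sets and cone factorizations, {\it Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{Gri01}
D.~Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, {\it Comput. Complexity} 10 (2001), 139--154.

\bibitem{HN10}
J.~W. Helton and J.~Nie, Semidefinite representation of convex sets, {\it Math. Program.} 122 (2010), 21--64.

\bibitem{HL06}
D.~Henrion and J.~B. Lasserre, Convergent relaxations of polynomial matrix inequalities and static output feedback, {\it IEEE Trans. Automat. Control} 51 (2006), 192--202.

\bibitem{HuangNie}
L.~Huang and J.~Nie, Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization, arXiv:2403.17241, 2024.

\bibitem{Kato}
T.~Kato, {\it Perturbation Theory for Linear Operators}, second edition, Springer, 1976.

\bibitem{KL26}
P.~K. Kothari and A.~D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

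\bibitem{LRS15}
J.~R. Lee, P.~Raghavendra and D.~Steurer, Lower bounds on the size of semidefinite programming relaxations, {\it Proc. 47th ACM Symposium on Theory of Computing}, 2015, 567--576.

\bibitem{LPWY}
T.~Lee, A.~Prakash, R.~de~Wolf and H.~Yuen, On the sum-of-squares degree of symmetric quadratic functions, arXiv:1601.02311, 2016.

\bibitem{Nie11}
J.~Nie, Polynomial matrix inequality and semidefinite representation, {\it Math. Oper. Res.} 36 (2011), 398--415. Numbering as in arXiv:0908.0364.

\bibitem{NQTZ}
J.~Nie, Z.~Qu, X.~Tang and L.~Zhang, Sparse polynomial optimization with matrix constraints, arXiv:2411.18820, 2024.

\bibitem{OAI}
OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, October 2026.

\bibitem{OAIhyp}
OpenAI, Hyperbolicity cones without semidefinite lifts, preprint, github.com/openai/math, October 2026.

\bibitem{Roc70}
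R.~T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sau23}
J.~Saunderson, A convex form that is not a sum of squares, {\it Math. Oper. Res.} 48 (2023), 569--582.

\bibitem{Sch18}
C.~Scheiderer, Spectrahedral shadows, {\it SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{SH06}
C.~W. Scherer and C.~W.~J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, {\it Math. Program.} 107 (2006), 189--211.

\bibitem{Slot22}
L.~Slot, Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel, {\it SIAM J. Optim.} 32 (2022), 2612--2635.

\end{thebibliography}

\end{document}
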